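# The Price of Individual Observation Errors in Distributed Learning From Global Feedback

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Agents that receive the same global feedback can run any centralized bandit algorithm without exchanging messages. We determine how much of this guarantee survives individual observation errors. The agents have bounded observations and a shared random seed, and they know the horizon $T$ and a class containing the expected reward function. Among classes whose centralized minimax regret is at most $R$, where $R\ge T^{1/4}$, the largest possible distributed minimax regret is $\min\{R^2,RT^{1/3},T\}$, up to factors polylogarithmic in $T$ and the number of agents. Thus individual errors can raise regret from $\sqrt T$ to about $T^{5/6}$, and no further. The lower bound applies to every distributed algorithm, including those that signal through the reward. It uses classes that depend on $R$ and $T$, and it holds with two agents, fully informative deterministic rewards and i.i.d. additive errors. The upper bound is a reduction that takes any centralized algorithm and its regret bound as input. Its overhead does not depend on the number of actions, the reward gaps or the correlation among the agents' errors.**

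*Index Terms*—**Multi-agent learning, multi-armed bandits, global feedback, observation errors, regret lower bounds, reward informativeness.**

## I. Introduction

We study a team of agents whose joint action determines a single reward. The agents can neither exchange messages nor see each other's actions, and each observes the reward with its own error. Xu, Tekin, Zhang and van der Schaar [1] introduced this problem and began with two results. If all agents make the same observation, distributed implementation costs nothing [1, Theorem 1]. If the observations have individual errors, the distributed version of UCB1 can suffer linear regret [1, Proposition 1]. They then designed error-tolerant algorithms for three kinds of reward structure.

The first result holds for any reward structure, because every agent can run a copy of whichever centralized algorithm suits that structure. The second concerns only one algorithm. This leaves open whether a better implementation makes individual errors nearly free for every structure. Such an implementation is plausible. Independent errors give the team more data than a common error does, and any agent that influences the reward can use it to send signals.

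We prove that no such implementation exists, and we find the exponent of the loss. For large $T$ and $R\ge T^{1/4}$, we construct a class of rewards with centralized regret at most $R$ on which every distributed algorithm has regret

$$\Omega\big(\min\{R^2/\ln T,\ R\,(T/\ln T)^{1/3},\ T\}\big).$$

The rewards are fully informative in the sense of [1]: each agent has one action that is best whatever the others do. They combine the two decision rules used as examples in [1], a conjunction and a threshold vote. Each agent's error has the same law in the easy and the hard scenario. The only change is that the errors become independent instead of identical.

We then prove that no class is substantially worse. Suppose a centralized algorithm has a known regret bound $R\ge T^{1/4}$ under all bounded noise. Then $N$ agents with a shared seed can achieve regret $O(\ln^4(NT)\min\{R^2,RT^{1/3},T\})$ despite individual errors.

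Section II reviews earlier work and Section III gives the model. Section IV presents the lower bound. Section V develops a procedure for reaching agreement through the reward, and Section VI uses it to obtain the upper bound. Section VII concludes. The longer proofs are in the appendices.

## II. Related Works

The algorithms of [1] have logarithmic regret when a lower bound on the reward gap is known. Chang, Jafarnia-Jahromi and Jain [2] obtain nearly logarithmic regret with hidden actions and independent rewards, and [3] treats Bernoulli rewards. Logarithmic regret is possible without gap information when actions are visible [4]. For fixed-confidence identification of the best joint arms, [5] finds an essentially constant-factor cost of decentralization. These results concern unstructured rewards or particular structures. Centralized learning under a condition essentially equal to full informativeness is studied in [6]. To our knowledge, neither a polynomial separation between common and individual errors nor a matching reduction for arbitrary classes was known.

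Polynomial costs of coordination are known in other models, including instance-dependent regret with collisions [7] and adaptive composition of replicable algorithms [8]. Lower bounds for replicability do not directly apply here. Two independent runs cannot affect each other's data, whereas our agents can. Deliberate signalling through rewards is used, for example, in [9].

Several of our ingredients come from earlier work. The task of finding a string slightly correlated with a hidden one was used by Gavinsky, Lee, Santha and Sanyal [10] and by Ben-David and Blais [11] to separate noisy from exact queries. In our setting each agent can solve that task quickly. We prove that it is hard for them to produce *nearly the same* solution, even with signalling. One step of the proof is a martingale form of the level-one inequality for decision trees; compare [12]. Our upper bound adapts Rabin's common-coin agreement [13] to an unknown reward function. It also uses randomly shifted rounding [14], [15] and sequential tests against a random threshold [16]. Table I places the results in context.

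| | Reward classes | Effect of individual errors |
|---|---|---|
| [1] | General, partially or fully informative | UCB1 can fail; logarithmic regret with a known gap |
| [2], [3] | Unstructured | Nearly logarithmic regret on each instance with a unique optimum |
| This work | Arbitrary | Matching worst-case exponents for $R\ge T^{1/4}$ |

TABLE I. COMPARISON WITH EARLIER REGRET RESULTS.

## III. System Model

There are $N\ge2$ agents with finite action sets, and the horizon $T\ge2$ is known. In slot $t$ the agents select a joint arm $\boldsymbol a(t)$. The expected reward function $\mu$ takes values in $[-\frac12,\frac12]$ and belongs to a known class $\mathcal F$.

Agent $n$ observes $r_t^n\in[-1,1]$. Given the past and $\boldsymbol a(t)$, the vector $(r_t^1,\dots,r_t^N)$ has an unknown law that depends only on $\boldsymbol a(t)$, and every coordinate has mean $\mu(\boldsymbol a(t))$. After scaling, this includes the model $r_t^n=r_t+\epsilon_t^n$ of [1]. We call the feedback *common* if all coordinates are equal.

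In a distributed algorithm, each agent's action is a function of its own past observations and a shared random seed. Private randomization is a special case. Write $\mu^*=\max\mu$ and $\Delta(\boldsymbol a)=\mu^*-\mu(\boldsymbol a)$. The regret is $\mathbb E\sum_{t\le T}\Delta(\boldsymbol a(t))$.

*Definition 1:* $R^d(\mathcal F,T)$ is the minimax regret of distributed algorithms over all $\mu\in\mathcal F$ and all feedback laws. $R^c(\mathcal F,T)$ is the same quantity with the feedback restricted to be common.

$R^c$ is also the minimax regret of a central controller that sees every observation. The controller can ignore all but one observation, and under common feedback every agent can simulate the controller [1, Theorem 1].

*Definition 2 ([1]):* $\mu$ is *fully informative* if every agent has an arm that is its unique best response to all choices of the other agents.

We use the Azuma–Hoeffding inequality in the following form. Suppose the $i$th increment of a martingale lies, given the past, in an interval of fixed length $l_i$. Then the increments sum to at least $v>0$ with probability at most $\exp(-2v^2/\sum_i l_i^2)$.

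## IV. Limits of Distributed Implementation

### A. A fully informative class

Let $T\ge C$ and $R\ge C\ln T$, where $C$ is a large absolute constant. Define

$$\delta=\max\Big\{\Big(\frac{\ln T}{T}\Big)^{1/3},\ \frac{2\cdot10^5\ln T}{R}\Big\},\qquad k=\Big\lceil\frac{45000\ln T}{\delta^2}\Big\rceil,$$

$$G=\min\Big\{\frac{R}{4k},\frac14\Big\},\qquad \eta=\frac1{8(2k+1)T},\qquad T_1=\Big\lfloor\frac{\ln T}{\delta^3}\Big\rfloor.$$

Then $\delta\le1/8$ and $4k\delta\le R$, so $\delta\le G$. Also $\eta\le\delta/4$ and $1\le T_1\le T$.

There are $2k+1$ agents. A *selector* chooses $j\in\{0,\dots,k\}$. The others are *voters*, arranged in $k$ pairs, and pair $i$ chooses $y_i,z_i\in\{\pm1\}$. For a hidden vector $x\in\{\pm1\}^k$, define the score

$$S_x(y,z)=4\,|\{i:y_i=z_i=x_i\}|-2k=\langle x,y+z\rangle-2d(y,z),\tag{1}$$

where $d$ is Hamming distance. Put $x_0=1$, and let $h_x(j,y,z)$ be the fraction of the $2k+1$ coordinates that agree with $(0,x,x)$. The class $\mathcal F_{R,T}$ consists of the functions

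$$\mu_x(j,y,z)=\delta x_j+G\,\mathbf 1\{S_x(y,z)\ge\delta k\}+\eta\,h_x(j,y,z).\tag{2}$$

We call a joint arm with $S_x\ge\delta k$ a *hit*. In the *two-agent version* of the class, one agent controls $(j,y)$ and the other controls $z$.

### B. Scenarios with common feedback

*Proposition 1:* In both versions, every $\mu_x$ is fully informative and $R^c(\mathcal F_{R,T},T)\le R$.

*Proof:* Changing one coordinate to its value in $(0,x,x)$ does not decrease the first two terms of (2), and it strictly increases the third. This gives full informativeness in both versions.

In slot $i\le k$, play $(i,\mathbf 1,-\mathbf 1)$, which is not a hit. Use the seed to round the observation to a sign $y_i$ with the same mean. Afterwards play $(0,y,y)$.

The $y_i$ are independent and $\mathbb E\,x_iy_i\ge\delta-\eta\ge3\delta/4$. Hence $S_x(y,y)=2\langle x,y\rangle\ge\delta k$ except with probability $e^{-k\delta^2/32}\le1/T$. The regret is at most
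$$k(2\delta+G)+\eta T+G\le3kG+1\le4kG\le R.\qquad\blacksquare$$

### C. Scenarios with individual errors

Now let the reward be deterministic, so that $r_t^n=\mu(\boldsymbol a(t))+\epsilon_t^n$. Let the errors be i.i.d. across agents and slots with density

$$f(v)=2\cos^2(\pi v),\qquad |v|\le\tfrac12.\tag{3}$$

Each agent can still compute a good vector in $k$ slots. However, different agents compute different vectors, and (1) penalizes every disagreement. The next lemma shows that overcoming this takes order $k/\delta$ slots. The selector may follow any rule, so signalling is allowed.

*Lemma 1:* Let $x$ be uniform on $\{\pm1\}^k$ and let $W$ be an independent seed. In each of $t_0$ slots, three streams numbered $0,1,2$ receive $\delta x_{j_t}$ plus independent errors with density (3). The index $j_t$ is any function of $W$ and the past of stream 0. Let $y\in\{\pm1\}^k$ be a function of $W$ and streams 0 and 1. Let $z\in\{\pm1\}^k$ be a function of $W$ and stream 2. If $k\ge42000\,t_0\delta$, then

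$$\mathbb P\{S_x(y,z)\ge\delta k/4\}\le5e^{-\delta^2k/9000}.$$

*Proof:* See Appendix A. ■

The proof shows that $y$ and $z$ can be close only if both are near a member of a short list chosen independently of $x$. The observations are too weak to establish that any member of this list is well correlated with $x$.

*Theorem 1:* There are absolute constants $c,C>0$ such that the following holds for $T\ge C$ and $R\ge C\ln T$. In either version of $\mathcal F_{R,T}$, with deterministic rewards and i.i.d. errors (3), every distributed algorithm has regret at least

$$c\min\Big\{\frac{R^2}{\ln T},\ R\Big(\frac{T}{\ln T}\Big)^{1/3},\ T\Big\}$$

on some member of the class.

*Proof:* See Appendix B. ■

The two-agent version has exponentially large action sets. The other version has only $5k+1=O(T^{2/3}\ln^{1/3}T)$ individual arms in total. Theorem 1 is consistent with the logarithmic bound of [1, Theorem 3], whose coefficient is inversely proportional to the square of a gap that is very small here.

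## V. Agreement Through the Global Reward

We now show that the agents can test a difference of expected rewards and all obtain the same answer, even when the difference is near the threshold. The threshold is placed away from zero. Disagreement then implies that the two rewards differ, so the agents can use them as a channel.

### A. Description of the Procedures

*Plans:* A *plan* is a finite list of joint arms, of commonly known length, of which each agent stores only its own components. To play a plan of length $J$ in slot $t$, an agent uses entry $\lceil J\xi_t\rceil$, where $\xi_t$ is a fresh shared uniform variable on $(0,1]$. We extend $\mu$ and $\Delta$ to plans by averaging. For plans $a,b$ write
$$g=\mu(a)-\mu(b),\qquad\bar\Delta=\max\{\Delta(a),\Delta(b)\}.$$
Let $L=\lceil C_0\ln(NT)\rceil$, where $C_0$ is a large absolute constant.

*Compare$(a,b,p,q)$:* Here $w=q-p\in(0,1]$. Put $\alpha=w/120$ and $m=\lceil L/\alpha^2\rceil$. Let $\zeta$ be the first of $p+w/4$ and $p+3w/4$ that satisfies $|\zeta|\ge w/4$.

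1. Play $a$ for $m$ slots and then $b$ for $m$ slots. Agent $n$ obtains averages $\hat a_n,\hat b_n$. Its *opinion* is 1 if $\hat a_n-\hat b_n>\zeta$, and 0 otherwise.
2. Run $L$ blocks of $m$ slots. In each block, an agent plays $a$ if its opinion is 1 and $b$ otherwise. If its first $i$ observations in the block sum to less than $i\min\{\hat a_n,\hat b_n\}-2m\alpha$, it plays $b$ for the rest of that block.
3. After each block, draw a fresh shared fair coin $\lambda\in\{1/3,2/3\}$. An agent with $|\hat a_n-\hat b_n|<15\alpha$ keeps its opinion. Any other agent takes opinion 1 if its block average lies on the same side of $\lambda\hat a_n+(1-\lambda)\hat b_n$ as $\hat a_n$, and opinion 0 otherwise.
4. Each agent returns its final opinion.

*Locate$(a,b,\theta,\tau)$:* Here $0<\tau\le1$. For $w=1,\frac12,\frac14,\dots$, up to and including the first $w\le\tau$, do the following.

1. If Compare$(a,b,\theta,\theta+w)$ returns 1, return $+1$.
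2. If Compare$(a,b,\theta-w,\theta)$ returns 0, return $-1$.

If the loop ends, return the *default*, which is $+1$ when $\theta<0$ and $-1$ otherwise.

### B. Analysis of the Procedures

Let $\bar\mu_t$ be the conditional mean of $\mu(\boldsymbol a(t))$ just before $\xi_t$ is drawn. The *loss* of a set of slots is $\sum_t(\mu^*-\bar\mu_t)$. Its terms are nonnegative, and the expected loss of the first $T$ slots is the regret.

A call is *synchronous* if all agents start it in the same slot with the same arguments. Consider a block of a synchronous call to Compare, and let $v$ be the average of $\bar\mu_t$ over the block. Its coin is *lucky* if it maximizes $|v-\mu(b)-\lambda g|$ over the two values of $\lambda$. This has conditional probability at least $1/2$.

A *fault* is either of the following events:

- For some agent $n$ and interval $I$ of slots, $|\sum_{t\in I}(r_t^n-\bar\mu_t)|>\sqrt{L|I|}$.
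- A synchronous call to Compare has no lucky coin.

From any starting state, the probability of a fault within the next $e^{L/8}$ slots is at most

$$2Ne^{L/4}e^{-L/2}+e^{L/8}2^{-L}\le\frac1{10T}.\tag{4}$$

Every run considered below has length $O(L^4T^2)$, which is at most $e^{L/8}$ when $C_0$ is large.

*Lemma 2:* In a synchronous call to Compare without faults, all agents return the same bit. The bit is 1 if $g\ge q$ and 0 if $g\le p$. The call lasts $O(L^2/w^2)$ slots, and its loss is at most $2\bar\Delta$ times its length.

*Proof:* See Appendix C. ■

*Lemma 3:* In a synchronous call to Locate with $|\theta|\le2$ and without faults, all agents return the same sign at the same time. Either it is the sign of $g-\theta$, or it is the default and $|g-\theta|<\tau$. For an absolute constant $C_1\ge4$, the length is at most
$$C_1L^2\big/\max\{|g-\theta|,\tau\}^2.$$
The loss is at most $2\bar\Delta$ times the length.

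*Proof:* By Lemma 2, a return in step 1 implies $g>\theta$, and a return in step 2 implies $g<\theta$. Passing both steps implies $|g-\theta|<w$. A scale $w<1$ is therefore used only if $2w>\max\{|g-\theta|,\tau\}$. Since $|g-\theta|\le3$, every scale used is at least a third of this maximum. Sum the bounds of Lemma 2 over the scales. ■

## VI. A Distributed Implementation of Any Centralized Algorithm

### A. Description of the Algorithm

The inputs are a number $R\ge T^{1/4}$ and an algorithm $\pi$ whose regret on $\mathcal F$ is at most $R$ under common feedback. We use this guarantee only for observations in $\{\pm1\}$.

*Knowledge and Parameters:* Let $\kappa=\min\{R,T^{1/3}\}$ and $\tau=10^{-4}/\kappa$. If $20R\kappa>T$, the agents play arbitrarily. Otherwise they maintain a plan $b$, initially one fixed joint arm.

*Phase Transition:* There is one exploration phase for each power of two $J\in[10R,T/\kappa]$, in increasing order. Phase $J$ consists of $L$ trials with parameters

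$$H=\lceil20C_1L^2J/\tau\rceil,\qquad B=100HR/J,\qquad\gamma=1/(40\sqrt J).$$

After the last phase, the agents exploit by playing $b$. The schedule is cut off at slot $T$.

*Prescribed Actions:* A trial has three parts.

(i) *Calibration.* Play $b$ for $H$ slots. Agent $n$ rounds its average $\hat b_n$ to the nearest point $c_n$ of a grid of mesh $\gamma$. The grid has a fresh shared uniform shift.

(ii) *Simulation.* This part lasts exactly $H$ slots. Each agent starts a copy of $\pi$ with a fresh shared seed. In step $s=1,\dots,J$, the copy requests a joint arm $a_s$. The agent reads a fresh shared $U_s$, uniform on $[-1,1]$, and gives its copy the observation

$$\text{Locate}(a_s,\,b,\,U_s-c_n,\,\tau).$$

The agent abandons the simulation if the $H$ slots run out. It also abandons it if, for some $i$, its first $i$ observations in this part sum to less than $i\hat b_n-B-2\sqrt{LH}$. After finishing or abandoning, it plays $b$ in the remaining slots.

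Each agent stores its own components of the arms its copy requested, padded arbitrarily to length $J$. These lists define a plan $a$, even if the copies disagreed.

(iii) *Selection.* Replace $b$ by $a$ if Locate$(a,b,0,10R/J)$ returns $+1$.

### B. Analysis of Regret

The sign of $\mu(a_s)-U_s$ has mean $\mu(a_s)$, so it is a valid common observation for $\pi$. Part (ii) approximates it using $O(L^2\kappa)$ slots on average. The approximation errors enter the relative entropy of the simulated history through their squares, which is why precision of order $1/\kappa$ suffices.

*Lemma 4:* Suppose all agents begin a trial of phase $J$ together and $\Delta(b)\le40R/J$.

(a) Without faults, parts (i) and (ii) have loss $O(L^2R\kappa)$.

(b) With conditional probability at least $2/5$, $\Delta(a)\le10R/J$.

*Proof:* See Appendix D. ■

*Theorem 2:* Let $R\ge T^{1/4}$, and let $\pi$ have regret at most $R$ on $\mathcal F$ under common feedback. For every $\mu\in\mathcal F$ and every feedback law, the algorithm above has regret

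$$O\big(\ln^4(NT)\min\{R^2,\ RT^{1/3},\ T\}\big),$$

with an absolute implied constant.

*Proof:* The regret is at most $T$, so assume $20R\kappa\le T$. Since losses are nonnegative, we may analyze the full exploration schedule without its cutoff.

Suppose there is no fault. Each selection starts exactly $2H$ slots after its trial, so it is synchronous. By Lemma 3, all agents then start the next trial together. With $\tau'=10R/J$, the same lemma shows that selection never decreases $\mu(b)$ and leaves $\Delta(b)\le\Delta(a)+\tau'$.

The first phase has $J<20R$, so initially $\Delta(b)\le1\le40R/J$. If one trial of phase $J$ yields $\Delta(a)\le10R/J$, the phase ends with $\Delta(b)\le20R/J$. This is the hypothesis of Lemma 4 for the next phase. There are at most $L$ phases. By (4) and Lemma 4(b), there is no fault and every phase has such a trial, except with probability at most
$$1/(10T)+L(3/5)^L\le1/T.$$
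The exceptional event contributes at most 1 to the regret.

Outside that event, each selection has $\bar\Delta\le4\tau'+|g|\le5\max\{|g|,\tau'\}$. By Lemma 3 its loss is at most
$$10C_1L^2/\tau'\le C_1L^2T/(R\kappa)\le C_1L^2R\kappa,$$
because $R\kappa\ge\sqrt T$. Together with Lemma 4(a), the at most $L^2$ trials lose $O(L^4R\kappa)$. The last phase has $J>T/(2\kappa)$, so exploitation loses at most $20RT/J\le40R\kappa$. ■

Proposition 1 and Theorems 1 and 2 give the following characterization.

*Corollary 1:* For large $T$ and $R\ge T^{1/4}$, the supremum of $R^d(\mathcal F,T)$ over classes with $2\le N\le T$ agents and $R^c(\mathcal F,T)\le R$ equals
$$\min\{R^2,\ RT^{1/3},\ T\}$$
up to factors polylogarithmic in $T$. The same holds if only fully informative classes with two agents are allowed.

| Centralized regret | $T^{1/4}$ | $T^{1/3}$ | $T^{1/2}$ | $T^{2/3}$ |
|---|---|---|---|---|
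| Largest distributed regret | $T^{1/2}$ | $T^{2/3}$ | $T^{5/6}$ | $T$ |

TABLE II. EFFECT OF INDIVIDUAL ERRORS, UP TO LOGARITHMIC FACTORS.

## VII. Conclusions

The equivalence between centralized and distributed learning in [1] does not extend to individual observation errors, even up to logarithmic factors and even for fully informative rewards. For $R\ge T^{1/4}$ we determined the exponent of the worst possible loss. Particular classes may lose much less.

Two questions remain open. For $C\ln T\le R<T^{1/4}$, our bounds leave a gap between $R^2$ and $\sqrt T$, up to logarithms. We also do not know whether the upper bound holds without a shared seed.

## Appendix A: Proof of Lemma 1

Let $u=\delta k/100$, so that $u\ge420\,t_0\delta^2$.

*Step 1: reduction to signs.* Write $f_\mp(\rho)=f(\rho\mp\delta)$. Since $f$ is symmetric and unimodal, an observation $\delta x_j+\epsilon$ can be generated in two stages. First draw its magnitude $\rho\ge0$ from the density $f_-+f_+$. Then draw its sign with mean $\beta x_j$, where
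$$\beta=\frac{f_-(\rho)-f_+(\rho)}{f_-(\rho)+f_+(\rho)}\in[0,1].$$
All $3t_0$ magnitudes can therefore be drawn in advance, independently of each other, $x$ and $W$. Moreover,

$$\mathbb E\beta^2=\int_0^\infty\frac{(f_--f_+)^2}{f_-+f_+}\le\int_{\mathbb R}\big(\sqrt{f_-}-\sqrt{f_+}\big)^2\le4\delta^2\int_{\mathbb R}\big((\sqrt f)'\big)^2=4\pi^2\delta^2.$$

Let $V$ be the sum of $\beta^2$ over all observations. From $e^{\beta^2}\le1+(e-1)\beta^2$ we get $\mathbb Ee^V\le e^{210t_0\delta^2}\le e^{u/2}$. Thus $\mathbb P\{V>u\}\le e^{-u/2}$.

Condition from now on upon $W$ and on magnitudes with $V\le u$. Let $P$ denote the conditional law.

*Step 2: the posterior.* Reveal the signs one at a time, in slot order. The index $j$ of the next observation is determined by earlier signs. Its sign $\sigma$ has likelihood $(1+\beta x_j\sigma)/2$, so the posterior of $x$ remains a product measure.

Let $m\in[-1,1]^k$ be the posterior mean. It is a martingale starting at 0. An observation with $j=0$ leaves it unchanged. Otherwise only $m_j$ changes, to $(m_j+\beta\sigma)/(1+\beta m_j\sigma)$. When both signs are possible, the two resulting values differ by
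$$\frac{2\beta(1-m_j^2)}{1-\beta^2m_j^2}\le2\beta.$$
For every fixed $s\in\{\pm1\}^k$, the final posterior mean therefore satisfies
$$P\{\langle m,s\rangle\ge3u\}\le e^{-9u/2}.\tag{5}$$

Each increment of $\|m\|_2^2$ has conditional mean at most $\beta^2$ and lies in an interval of length $4\beta$. Applying Azuma–Hoeffding to the centered increments gives
$$P\{\|m\|_2^2\ge4u\}\le e^{-9u/8}.\tag{6}$$

Given all signs, $y$ and $z$ are fixed and the coordinates of $x$ are independent. Hence
$$P\{\langle x-m,y+z\rangle\ge3u\}\le e^{-9u^2/(8k)}.\tag{7}$$

*Step 3: a short list.* Let $Q$ be the law under which all signs are independent and fair. The likelihood ratio of the signs under $P$ against $Q$ is a product of factors $1+\beta m_j\sigma$. Here $m_j$ is the current posterior mean, with $m_0=1$. Each factor has conditional second moment at most $1+\beta^2$ under $Q$. By Cauchy–Schwarz,
$$P(E)\le\sqrt{e^u\,Q(E)}\tag{8}$$
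for every event $E$ determined by the signs and by independent auxiliary randomness.

Let $M=\lfloor e^{3u}\rfloor$. Draw $s_1,\dots,s_M$ independently from the $Q$-law of $z$, independently of everything else. Under $Q$, the vectors $z,s_1,\dots,s_M$ are i.i.d. and independent of $y$. So the event that $z$ is strictly closer to $y$ than every $s_l$ has $Q$-probability at most $1/(M+1)\le e^{-3u}$. By (8), its $P$-probability is at most $e^{-u}$. Also, by (5), $\max_l\langle m,s_l\rangle<3u$ except with probability $e^{-u}$.

*Step 4: the score.* Exclude these two events and those in (6) and (7). Put $d=d(y,z)$. Some listed vector $s$ has $d(y,s)\le d$, and hence $d(z,s)\le2d$. Therefore

$$\begin{aligned}\langle m,y+z\rangle-2d&\le2\langle m,s\rangle+\|m\|_2\big(2\sqrt d+2\sqrt{2d}\big)-2d\\&\le2\langle m,s\rangle+4\|m\|_2^2<22u.\end{aligned}$$

By (1), $S_x(y,z)<25u=\delta k/4$. The total excluded probability is at most
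$$e^{-u/2}+3e^{-u}+e^{-9u^2/(8k)}\le5e^{-\delta^2k/9000}.\qquad\blacksquare$$

## Appendix B: Proof of Theorem 1

Fix an algorithm with seed $W$, and draw $x$ uniformly. First run the algorithm in the *bare* environment, whose reward is $\delta x_j$ and whose errors are unchanged. Fix $t\le T_1$. Since $k\ge45000\,T_1\delta$, Lemma 1 applies to the first $t-1$ slots. Its bound is at most $p:=5T^{-5}$.

In the two-agent version, give the agents streams 0 and 2. The probability of a hit in slot $t$ is then at most $p$.

In the version with $2k+1$ agents, let stream 0 be the selector's. Let $\mathcal G$ be generated by $x$, $W$ and this stream. Given $\mathcal G$, the voters' streams are i.i.d. Define $y'$ by applying every $y$-voter's rule to the stream of the first $y$-voter. Define $z'$ in the same way from the first $z$-voter. The score is a sum over pairs, so
$$\bar S:=\mathbb E[S_x(y,z)\mid\mathcal G]=\mathbb E[S_x(y',z')\mid\mathcal G].$$
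Since scores are at most $2k$,
$$\bar S\le\delta k/4+2k\,\mathbb P\{S_x(y',z')\ge\delta k/4\mid\mathcal G\}.$$
Lemma 1 and Markov's inequality give $\mathbb P\{\bar S\ge\delta k/2\}\le8p/\delta$.

Given $\mathcal G$, the actual score is a sum of $k$ independent terms in $\{-2,2\}$. It exceeds $\bar S$ by $\delta k/2$ with probability at most $e^{-\delta^2k/32}$. Thus, in either version, a hit occurs by slot $T_1$ with probability at most
$$T\big(8p/\delta+e^{-\delta^2k/32}\big)\le1/4.$$

Now couple the bare run with the true run, using the same $x$ and $W$. As long as their observations agree and no hit has occurred, the rewards differ by at most $\eta$. Shifting $f$ by at most $\eta$ changes it by at most $\frac\eta2\int|f'|=2\eta$ in total variation. So the coupling fails before a hit with probability at most $2\eta(2k+1)T=1/4$.

With probability at least $1/2$, the true run therefore has no hit in its first $T_1$ slots. Each such slot costs at least $G$. The regret averaged over $x$ is at least
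$$GT_1/2=\Omega\big(\min\{R/\delta,\ \ln T/\delta^3\}\big).$$
By the definition of $\delta$, the first term has order $\min\{R(T/\ln T)^{1/3},R^2/\ln T\}$. The second has order $\min\{T,R^3/\ln^2T\}$. Since $R\ge\ln T$, the theorem follows. ■

## Appendix C: Proof of Lemma 2

We first analyze the rule for falling back to $b$, which is also used in Appendix D.

*Lemma 5:* Consider a block of $m$ slots without faults. Let $\nu\in[-\frac12,\mu(b)]$, $B\ge0$ and $E\ge\sqrt{Lm}$. Suppose agent $n$ holds $\hat\nu_n$ with $|\hat\nu_n-\nu|\le E/m$. Suppose it switches to $b$ for the rest of the block once its first $i$ observations sum to less than $i\hat\nu_n-B-2E$. Put $D_i=\sum_{t\le i}(\nu-\bar\mu_t)$. Then no agent switches as long as $D_i\le B$. Moreover, $D_m\le B+4E+1$, whatever the agents do before switching.

*Proof:* The difference between $i\hat\nu_n$ and the agent's observed sum is within $2E$ of $D_i$. This gives the first claim. It also shows that all agents have switched once $D_i>B+4E$. From then on $D_i$ cannot increase, and a single increment is at most 1. ■

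Now consider a synchronous call to Compare without faults. Its length is $(L+2)m=O(L^2/w^2)$. Every block average is within $\alpha$ of the corresponding average $v$ of $\bar\mu_t$. Lemma 5 applies to the blocks of step 2 with $\nu=\min\{\mu(a),\mu(b)\}$, $B=0$ and $E=m\alpha$. In step 3, an agent's block average minus its threshold is within $2\alpha$ of
$$v-\mu(b)-\lambda g.\tag{9}$$

*Unanimity persists.* Suppose all opinions agree at the start of a block. Then $D_i\le0$ throughout, so nobody switches. Hence $v=\mu(a)$ if the opinion is 1 and $v=\mu(b)$ if it is 0. If any agent is allowed to update, then $|g|\ge13\alpha$, and every $\hat a_n-\hat b_n$ has the sign of $g$. The magnitude of (9) is at least $|g|/3>2\alpha$, so that agent keeps its opinion.

If $g\ge q$ or $g\le p$, then $g$ is at least $30\alpha$ from $\zeta$. The initial opinions are then unanimous and correct, and so are the outputs.

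*Unanimity is reached.* If the initial opinions differ, then $|g-\zeta|\le2\alpha$, so $|g|\ge28\alpha$. All agents then update, and all know the sign of $g$. The two possible values of (9) differ by $|g|/3>4\alpha$. A lucky coin therefore makes its magnitude exceed $2\alpha$, and all agents adopt the same opinion.

*Loss.* The blocks of step 1 and all unanimous blocks lose at most $m\bar\Delta$ each. Any other block occurs only when $\bar\Delta\ge|g|\ge28\alpha$. By Lemma 5 and $m\alpha\ge1$, its loss is
$$m\bar\Delta+D_m\le m\bar\Delta+5m\alpha\le2m\bar\Delta.\qquad\blacksquare$$

## Appendix D: Proof of Lemma 4

*Part (a).* Apply Lemma 5 to the simulation, with block length $H$, $\nu=\mu(b)$ and $E=\sqrt{LH}$. Calibration and simulation together lose at most
$$2H\Delta(b)+B+4\sqrt{LH}+1.$$
This holds even if the agents' copies of $\pi$ disagree. Since $H=O(L^2J\kappa)$, we have $H\Delta(b)\le B=O(L^2R\kappa)$. Since $J\kappa\le T\le(R\kappa)^2$, we also have $\sqrt{LH}=O(L^2R\kappa)$.

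*Part (b).* Condition on the state at the start of the trial.

*Step 1: calibration.* Without faults, every $\hat b_n$ is within $\sqrt{L/H}\le\gamma/20$ of $\mu(b)$. A rounding boundary falls in this range with probability at most $1/10$. Otherwise all $c_n$ equal one number $c$ with $|c-\mu(b)|\le\gamma$. Condition on such a calibration.

*Step 2: comparison with a true run of $\pi$.* Consider the *free run*, in which the agents perform all $J$ steps and never abandon the simulation. Its calls are synchronous until a fault occurs.

Define an auxiliary sequence of arms $\tilde a_s$ and signs $\sigma_s$ as follows. The arm $\tilde a_s$ is the choice of $\pi$, with the trial's seed, after observing $\sigma_1,\dots,\sigma_{s-1}$. Call step $s$ *active* if $\sum_{i\le s}\Delta(\tilde a_i)\le10R$. If $s$ is active and the free run has no fault through the end of step $s$, let $\sigma_s$ be its output in that step. Otherwise let $\sigma_s=\operatorname{sign}(\mu(\tilde a_s)-U_s)$. Active steps form an initial segment, so in the first case $\tilde a_s=a_s$.

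Put $g_s=\mu(\tilde a_s)-\mu(b)$ and $\theta_s=U_s-c$. By Lemma 3, the output of Locate can differ from $\operatorname{sign}(g_s-\theta_s)$ only if $\theta_s$ lies between 0 and $g_s$ and within $\tau$ of $g_s$. This confines $U_s$ to an interval of length $\min\{|g_s|,\tau\}$. In turn, $\operatorname{sign}(g_s-\theta_s)$ differs from $\operatorname{sign}(\mu(\tilde a_s)-U_s)$ only for $U_s$ in an interval of length at most $\gamma$.

Given the seed of $\pi$ and the earlier signs, $U_s$ is uniform and these intervals are fixed. So the conditional probability of $\sigma_s=1$ differs from $(1+\mu(\tilde a_s))/2$ by at most
$$\tfrac12\big(\min\{|g_s|,\tau\}+\gamma\big)$$
in active steps, and by zero in the others.

For $p\in[\frac14,\frac34]$ we have $\mathrm{KL}(\mathrm{Ber}(p')\,\|\,\mathrm{Ber}(p))\le\frac{16}3(p'-p)^2$. By the chain rule, the relative entropy of the auxiliary sequence with respect to a true run of $\pi$ on $\pm1$ observations is at most

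$$\frac83\Big(\mathbb E\sum_{s\text{ active}}\min\{|g_s|,\tau\}^2+J\gamma^2\Big).\tag{10}$$

The sum in (10) is always at most $1/200$:

- If $\kappa=T^{1/3}$, then $J\le\kappa^2$, and the sum is at most $J\tau^2\le10^{-8}$.
- If $\kappa=R$, it is at most $\tau\sum_{s\text{ active}}|g_s|\le\tau(10R+J\Delta(b))\le50R\tau=1/200$.

Since $J\gamma^2=1/1600$, (10) is at most $0.015$. By Pinsker's inequality, the two laws are within $1/10$ in total variation.

In a true run, the first $J\le T$ gaps sum to more than $10R$ with probability at most $1/10$, by Markov's inequality. Hence all $J$ auxiliary steps are active except with probability $1/5$.

*Step 3: length and loss.* Let $\omega_s=\max\{|g_s-\theta_s|,\tau\}^{-2}$. Given the past before $U_s$ is drawn, its mean is at most
$$\frac12\int_{\mathbb R}\frac{dv}{\max\{|v|,\tau\}^2}=\frac2\tau.$$
Both $\tilde a_s$ and whether step $s$ is active are determined by that past. By Markov's inequality, each of the bounds
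$$\sum_{s\le J}\omega_s\le\frac{20J}\tau,\qquad\sum_{s\text{ active}}\Delta(\tilde a_s)\,\omega_s\le\frac{200R}\tau\tag{11}$$
fails with probability at most $1/10$.

By (4), a fault occurs during calibration or the free run with probability at most $1/10$. The excluded probabilities in Steps 1–3 therefore total at most $3/5$. On the remaining event, calibration succeeds, there is no fault, all steps are active and (11) holds. By Lemma 3, the free run then lasts at most $20C_1L^2J/\tau\le H$ slots. Its loss is at most
$$\frac{400C_1L^2R}\tau+2H\Delta(b)\le\frac{20HR}J+\frac{80HR}J=B.$$

Each partial sum $D_i$ in Lemma 5 is bounded by this loss, so no agent abandons the simulation. The actual run thus coincides with the free run. Since all steps are active, $\Delta(a)\le10R/J$. ■
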